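# The Exact Query Exponent of Nonlinear Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector drawn from an $L$-Lipschitz generative model $G:\mathbb B_2^k(r)\to\mathbb S^{n-1}$ is observed through $m$ nonlinear Gaussian measurements. Exhaustive search over the model takes about $e^H$ evaluations, where $H=k\log(Lr)$. We determine how much of this search is necessary when the model is a black box. Fix any nonlinearity with known law and an angular accuracy $\epsilon$, and let $m=\alpha H$, with $\log n\ll H\ll n$ and $\log(2k)\ll\log(Lr)$. In the worst case over $G$, recovery is impossible if $\alpha I(\epsilon)<1$, where $I$ is a scalar mutual information. If $\alpha I(\epsilon)>1$, it takes $e^{(q^*+o(1))H}$ calls to the model, and we express $q^*$ through a conditional distortion-rate function. The upper bound uses only a sampler for the Gaussian denoising posterior. The lower bound is unconditional and also allows evaluations, exact projections and slightly noisy scores. For 1-bit measurements and small $\epsilon$, decoding at the information limit costs about the square root of exhaustive search. For phase retrieval, $q^*$ is positive for every $\alpha$ and is asymptotic to $1/(2\log\alpha)$.

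## 1 Introduction

Generative compressed sensing (GCS) replaces sparsity by the assumption that the signal comes from a generative model [2]. Chen, Scarlett, Ng and Liu [1] treated many observation models $y_i=f_i(a_i^\top x^*)$ in one framework. They showed that the generalized Lasso recovers all signals to accuracy $\epsilon$ from $\tilde O(k/\epsilon^2)$ measurements. Their links are piecewise Lipschitz and must be correlated with their input.

As those authors point out, the Lasso program over the range of $G$ cannot be solved exactly in practice. Practical decoders instead call the model as a subroutine, to project, to denoise or to sample. A decoder therefore spends two resources, measurements and calls. We ask for the rate of exchange between them.

**Problem:** Given an arbitrary nonlinearity and $m$ measurements, how many calls to a black-box generative model are needed to recover the signal to accuracy $\epsilon$?

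### 1.1 Related Work

**Sample complexity:** Upper bounds for nonlinear observations appear in [1, 3], and for classical structured signals in [4]. Lower bounds of order $k\log L$ for linear GCS are proved in [5, 6]. Posterior sampling is nearly sample-optimal for linear and 1-bit measurements [7, 8]. These results hold up to constant or logarithmic factors, and their lower bounds do not involve the number of calls.

**Oracle algorithms:** With exact projections, few iterations suffice for linear measurements and for links correlated with their input [9, 10]. In phase retrieval, $O(k\log L)$ measurements identify the signal, but the projection-based guarantees assume a good initial point [11, 12]. Random expansive networks are an exception [13].

**Computational limits:** Posterior sampling with diffusion priors is hard under cryptographic assumptions [14]. Hidden random codebooks give query lower bounds for unconditional sampling [15]. For separable priors, the statistical and message-passing thresholds are known exactly [16], and message passing is optimal among first-order methods [17]. The formula closest to ours is the Fisher-information threshold of Barbier, Dia and Macris [18] for message passing on sparse superposition codes. It corresponds to the point where $q_1(\alpha)$, defined below, reaches zero.

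### 1.2 Contributions

- Theorem 1 gives the information limit and, above it, the exact query exponent, for signals drawn from the model and under the scaling in Assumption 2. The nonlinearity needs no regularity.
- Theorem 2 treats every fixed signal at the price of extra measurements. That price is negligible for noiseless phase retrieval and modulo measurements.
- The optimal decoder enumerates lossy descriptions of the information that the nonlinearity destroyed. The lower bound shows that no other use of the calls improves the exponent.

Unlike those of [1], our upper bounds are not simultaneous over all signals. Our lower bounds do apply to uniform decoders.

### 1.3 Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $z_+=\max\{z,0\}$. For unit vectors, $\mathrm{err}(v,x)=\sqrt{1-(v^\top x)^2}$ is the distance from $x$ to the line $\mathbb Rv$. This error ignores the sign, which an even link cannot reveal. Constants may depend on the link and on fixed parameters such as $\alpha$ and $\epsilon$, but not on $n,k,L,r,G$ or $x^*$. "With high probability" means with probability $1-o(1)$.

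## 2 Main Results

### 2.1 Problem Setup

**Assumption 1.** The map $G:\mathbb B_2^k(r)\to\mathbb S^{n-1}$ is $L$-Lipschitz, and $\pi$ is the law of $G(z)$ for uniform $z$. The decoder sees $a_i\sim\mathcal N(0,I_n)$ and $y_i=f_i(a_i^\top x^*)$ for $i\le m$. The $f_i$ are copies of a fixed measurable, possibly random function $f$ with values in a Euclidean space. All $a_i$, all $f_i$ and $x^*$ are independent. The decoder knows the law of $f$.

**Assumption 2.** With $H=k\log(Lr)$, limits are taken along parameters satisfying
$$\log(2k)=o(\log(Lr)),\qquad \log n=o(H),\qquad H=o(n).$$

For example, this holds when $Lr=n^{d}$ with $d\to\infty$ and $kd\log n=o(n)$.

**Definition 1.** Let $\pi_b(dx)\propto e^{b^\top x}\pi(dx)$. A decoder knows $n,k,L,r$, may be randomized, and learns about $G$ only through adaptive calls of four kinds.

- *Sampling:* given $b$, return an independent draw from $\pi_b$.
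- *Evaluation:* given $z$, return $G(z)$.
- *Projection:* given $b$, return the lexicographically first minimizer of $\|b-G(z)\|$.
- *Denoising:* given $b$, return the mean of $\pi_b$ plus independent $\mathcal N(0,\tau^2I_n)$ noise, where $\tau=e^{-o(H)}$.

Computation between calls is unrestricted.

Since signals have unit norm, $\pi_b$ is the posterior of $x\sim\pi$ given $x+\mathcal N(0,\sigma^2I_n)=\sigma^2b$. A sampling call is thus one run of an ideal reverse diffusion, and a denoising call gives the score.

### 2.2 A Scalar Model

Suppose the current estimate has error $\rho\in(0,1]$. A new measurement then has a predictable part $p$ and an unknown part $g$. Let $p,g$ be independent standard Gaussians, and set
$$c=\sqrt{1-\rho^2},\qquad t=cp+\rho g,\qquad y=f(t),\qquad s=(p,y).$$

**Definition 2.** Let $I(\rho)=I(g;s)\in[0,\infty]$, and let
$$D_\rho(R)=\inf\{\mathbb E(g-\theta)^2:\ I(g;\theta\mid s)\le R\},$$
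where $\theta$ ranges over real random variables jointly distributed with $(g,s)$. Define
$$q_\rho(\alpha)=\inf_{R\ge0}\Big\{\alpha R+\Big(1-\frac\alpha2\big(1-D_\rho(R)\big)\Big)_+\Big\},\qquad q^*(\alpha,\epsilon)=\max_{\epsilon\le\rho\le1}q_\rho(\alpha).\tag{2.1}$$
We also write $J(\rho)=1-D_\rho(0)=\mathbb E\big[\mathbb E[g\mid s]^2\big]$.

Taking $R=0$ shows that $0\le q^*\le1$.

### 2.3 Main Theorem and its Implications

**Theorem 1.** Under Assumptions 1–2, fix $\epsilon\in(0,1)$ and $\alpha,q>0$. Let $m=\lfloor\alpha H\rfloor$ and $x^*\sim\pi$.

(a) If $\alpha I(\epsilon)>1$ and $q>q^*(\alpha,\epsilon)$, some decoder makes at most $e^{qH}$ sampling calls, makes no other calls, and satisfies
$$\inf_G\ \mathbb P\big(\mathrm{err}(\hat x,x^*)\le\epsilon\big)\to1.$$

(b) If $q<q^*(\alpha,\epsilon)$, this infimum tends to $0$ for every decoder making at most $e^{qH}$ calls of the four kinds.

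(c) If $\alpha I(\epsilon)<1$, it tends to $0$ even for decoders that know $G$.

**Theorem 2.** Under Assumptions 1–2, fix $\epsilon\in(0,1)$ and $\alpha,\alpha',q>0$ with $q^*(\alpha,\epsilon)<q<\alpha'I(\epsilon)$. Some decoder uses $\lfloor(\alpha+\alpha')H\rfloor$ measurements and at most $e^{qH}$ sampling calls, and satisfies
$$\inf_G\ \inf_{x^*\in G(\mathbb B_2^k(r))}\mathbb P\big(\mathrm{err}(\hat x,x^*)\le\epsilon\big)\to1.$$

**Remark 1.** The function $q^*$ is continuous in $\alpha$ by Lemma 1. When $I(\epsilon)=\infty$, we may take $\alpha'$ arbitrarily small, so $q^*$ is also the exact exponent for the worst fixed signal.

The following corollaries are proved in Appendix D.

**(A) Log-concave observations.** Suppose the law of $g$ given $s$ is always a point mass or has a log-concave density with respect to $\mathcal N(0,1)$. This covers monotone deterministic links, logistic observations, linear observations in Gaussian noise, and the three quantized models of [1].

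**Corollary 1.** For these links, $q^*(\alpha,\epsilon)=\big(1-\frac\alpha2\inf_{\rho\in[\epsilon,1]}J(\rho)\big)_+$.

**(B) 1-bit GCS.** Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put
$$\kappa=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\frac{\varphi(w)^2}{\Phi(w)\Phi(-w)}\,dw\approx0.72.$$

**Corollary 2.** Let $f=\mathrm{sign}$ and $\alpha=a/(\kappa\epsilon)$ for fixed $a>0$. As $\epsilon\to0$, we have $\alpha I(\epsilon)\to a$ and $q^*\to(1-a/2)_+$.

In this limit, recovery first becomes possible at $a=1$, where it costs about $(Lr)^{k/2}$ calls. Twice as many measurements bring the exponent to zero.

**(C) Phase retrieval.** Here $J(1)=0$, so the choice $R=0$ in (2.1) gives exponent $1$. The optimum is much smaller.

**Corollary 3.** Let $f(t)=|t|$ and fix $\epsilon\in(0,1)$. Then $I(\epsilon)=\infty$, the exponent $q^*(\alpha,\epsilon)$ is positive for every $\alpha$, and
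$$q^*(\alpha,\epsilon)=\frac{1+o(1)}{2\log\alpha}\qquad(\alpha\to\infty).$$

**Remark 2.** This holds for $\epsilon$ arbitrarily close to $1$. With $O(H)$ measurements, finding an initial point of constant correlation therefore takes exponentially many exact projections in the worst case. This is the initialization step left open in [11, 12].

**(D) Modulo measurements.**

**Corollary 4.** Let $f(t)=t\bmod\lambda$. Then $I(\epsilon)=\infty$, but for fixed $\alpha$ and $\epsilon$ we have $q^*\to1$ as $\lambda\to0$.

## 3 Proof Sketch

### 3.1 Betting with Mixtures of Exponentials

The decoder multiplies $\pi$ by one positive function, which we call a bet, for each block of measurements. The density at $x^*$ cannot grow much beyond $e^H$. This is the standard exponential-weights argument [19].

The oracle lets us work with any bet that is a mixture of exponentials of affine functions, at a polynomial cost per component. We index the components by a rate-$R$ codebook for $g$. Each measurement then gains $\frac12(1-D_\rho(R))-R$ nats and multiplies the number of components by $e^R$. Repeated sampling covers the remaining deficit, and the total cost is (2.1). The connection between guessing and rate distortion goes back to Arikan and Merhav [20].

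A bet can fail to gain if the current measure is correlated with the unknown residual. In that case a sample from the measure improves the estimate. By an energy-increment argument in the style of [21], this happens only $O(1)$ times.

### 3.2 Hiding a Codeword

For the lower bound, $G$ takes about $e^H$ random values on a spherical cap. A query reveals the true value with probability at most roughly the reciprocal of its rank in the query direction. The dual form of the rate-distortion function [22] bounds this quantity for every direction the decoder can choose.

## 4 Conclusion

We determined the worst-case tradeoff between Gaussian measurements and oracle calls in nonlinear GCS, under Assumptions 1–2 and away from the boundary $\alpha I(\epsilon)=1$. We do not determine the exponent for simultaneous recovery of all signals, or for decoders restricted to projections. Theorem 1(b) is a lower bound for both.

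## A Technical Lemmas

For $\eta\in(0,1)$, choose $U\in\eta\mathbb N$ with $\mathbb E(|g|-U)_+^2<\eta^2$. Let $\Theta=\eta\mathbb Z\cap[-U,U]$, and let $[\theta]$ be a nearest point of $\Theta$ to $\theta$. Clipping to $[-U,U]$ is a contraction, so
$$|g-[\theta]|\le|g-\theta|+(|g|-U)_++\eta.\tag{A.1}$$

**Lemma 1.** Let $\Gamma_\rho(\beta)=\sup_{R\ge0}\{\frac\beta2(1-D_\rho(R))-R\}$. Then
$$q_\rho(\alpha)=\max_{0\le\beta\le1}\{\beta-\alpha\Gamma_\rho(\beta)\}.\tag{A.2}$$
The value $q_\rho(\alpha)$ is jointly continuous in $(\rho,\alpha)$, and it is unchanged if $\theta$ is restricted to take finitely many values. The function $I:(0,1]\to[0,\infty]$ is nondecreasing and continuous.

*Proof.* Time sharing shows that $D_\rho$ is convex. Writing $z_+=\max_{\beta\in[0,1]}\beta z$ and applying the minimax theorem gives (A.2). Since $0\le\Gamma_\rho\le1/2$, the exponent is nonincreasing and $1/2$-Lipschitz in $\alpha$.

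By (A.1), restricting $\theta$ to $\Theta$ changes $q_\rho$ by at most $4\alpha\eta$, for every link and every $\rho$. Generate such a $\theta$ from $(p,t,y)$ by a kernel. Then $I(g;\theta\mid s)$ is a difference of two conditional entropies of a $\Theta$-valued variable. Both it and $\mathbb E(g-\theta)^2$ are continuous in $\rho$ and in the law of $(p,t,y)$ under total variation, uniformly over kernels. For the distortion, this uses $g=(t-cp)/\rho$ and Gaussian tails. The law of $(p,t,y)$ is itself continuous in $\rho$ under total variation, because $(p,t)$ is a nondegenerate Gaussian pair. Hence $q_\rho$ is a uniform limit of continuous functions of $\rho$.

Finally, $I(\rho)=I(t;y)-I(p;y)$, with $I(p;y)\le I(p;t)<\infty$. Data processing gives monotonicity. Mutual information is lower semicontinuous under weak convergence. Applying this to both $I(g;s)$ and $I(p;y)$ gives continuity. ∎

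Call a link *regular* if its output alphabet is finite and $\log\mathbb P(y\mid t)$ is bounded and Lipschitz in $t$. The next lemma plays the role of the Lipschitz approximation in [1].

**Lemma 2.** Suppose $\alpha I(\epsilon)>1$ and $q>q^*(\alpha,\epsilon)$. The decoder can transform its data into Gaussian measurements of the same signal through a regular link that satisfies both inequalities.

*Proof.* Quantize $y$ to $y^{(j)}$ along nested finite partitions generating the Borel sets, and let $q^{(j)}_\rho$ be the resulting exponents. For finite-valued $\theta$, martingale convergence gives $I(g;\theta\mid p,y^{(j)})\to I(g;\theta\mid p,y)$. Thus $\limsup_jq^{(j)}_\rho\le q_\rho$.

Also, $q^{(j)}_\rho$ is nonincreasing in $j$: if $\theta$ is generated from $(g,p,y^{(j)})$, conditioning on a finer output cannot increase its rate. The sets $\{\rho:q_\rho^{(j)}<q\}$ therefore form an increasing open cover of $[\epsilon,1]$. Since also $I(g;p,y^{(j)})\uparrow I(g;s)$, both inequalities hold for some $j$. Call its alphabet $\mathcal Y$.

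Now replace $a_i$ by $\sqrt{1-\sigma^2}\,a_i+\sigma a_i'$, with $a_i'$ a fresh standard Gaussian vector. Also replace the output by a uniform symbol with probability $\sigma$. For every unit signal, the new pairs follow the regular link
$$\mathbb P_\sigma(y\mid t)=(1-\sigma)\,\mathbb E_{z\sim\mathcal N(0,1)}\mathbb P\big(y\mid\sqrt{1-\sigma^2}\,t+\sigma z\big)+\sigma/|\mathcal Y|.$$
As $\sigma\to0$, this converges to $\mathbb P(y\mid t)$ in Gaussian $L^1$. So the law of $(p,t,y)$ converges in total variation, uniformly in $\rho$. By the proof of Lemma 1, both inequalities hold for small $\sigma$. ∎

**Lemma 3 (Selection).** Suppose $y$ is not independent of $t$. Given $H^{O(1)}$ unit vectors and $\lceil\sqrt H\rceil$ fresh measurements, one can with high probability select a vector whose error is within $o(1)$ of the smallest.

*Proof.* For some bounded $\psi$, the function $\mathbb E[\psi(y)\mid t]$ is nonconstant. Hence $\lambda=\mathbb E[\psi(y)\mathrm{He}_j(t)]\ne0$ for some Hermite polynomial of degree $j\ge1$. For every unit $v$,
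$$\mathbb E[\psi(y)\mathrm{He}_j(a^\top v)]=\lambda(v^\top x^*)^j,$$
and the variance is bounded. Median-of-means estimates all these expectations to within $o(1)$. Select the vector with the largest absolute estimate. ∎

**Lemma 4 (Random coding).** Let $\theta$ be finite-valued and $R>I(g;\theta\mid s)$. Given i.i.d. $(g_i,s_i)_{i\le B}$, draw $\lfloor e^{BR}\rfloor$ independent words $\boldsymbol\theta$ from $\prod_i\mathbb P(\theta_i\mid s_i)$. Then
$$\limsup_{B\to\infty}\frac1B\,\mathbb E\min_{\boldsymbol\theta}\|\boldsymbol g-\boldsymbol\theta\|^2\le\mathbb E(g-\theta)^2.$$

*Proof.* This is Shannon's argument. Fix $I(g;\theta\mid s)<R'<R$ and $D'>\mathbb E(g-\theta)^2$. Consider the words with distortion at most $BD'$ and conditional information density at most $BR'$. With probability tending to one, they have mass at least $1/2$ under $\prod_i\mathbb P(\theta_i\mid g_i,s_i)$. They then have mass at least $e^{-BR'}/2$ under the codeword law, so the codebook contains one with probability tending to one. The normalized distortions are uniformly integrable, which gives the claim. ∎

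## B Proofs of the Upper Bounds

Let $\mathcal B$ be the ball of radius $1/\log(Lr)$ around $x^*$. Shrinking the latent ball toward a preimage of $x^*$ gives
$$\pi(\mathcal B)\ge(2Lr\log(Lr))^{-k}=e^{-(1+o(1))H}.\tag{B.1}$$

### B.1 Betting Schemes

Fix $\epsilon_0\in(0,1)$. Let $v$ be a unit vector with $v^\top x^*\ge0$ and $\rho=\mathrm{err}(v,x^*)\ge\epsilon_0$. Put
$$P=I_n-vv^\top,\qquad u=Px^*/\rho,\qquad\gamma(x)=|u^\top x|/\|Px\|,$$
with $\gamma(x)=0$ if $Px=0$. For a fresh measurement, $(a^\top v,a^\top u,y)$ has the law of $(p,g,y)$ at level $\rho$. Moreover,
$$\mathrm{dist}(x^*,\mathrm{span}(v,x))^2=\rho^2(1-\gamma(x)^2).\tag{B.2}$$

A *scheme with gain $\Delta$* consists of constants $B,C$, a finite cover $\{\mathcal U_j\}$ of $[\epsilon_0,1]$, and one possibly randomized rule for each $j$. Rule $j$ turns $v$ and $B$ fresh measurements into a function $\ell:\mathbb S^{n-1}\to(0,\infty)$. Whenever $\rho\in\mathcal U_j$, we require for all unit $x$:

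- **(S1)** $\mathbb E\ell(x)\le1+C\gamma(x)$.
- **(S2)** $\mathbb E\log\ell(x^*)\ge B\Delta$ and $\mathbb E\log^2\ell(x^*)\le C$.
- **(S3)** $\mathbb E|\log\ell(x)-\log\ell(x^*)|\le C\|x-x^*\|$.

**Lemma 5.** (i) For every $\Delta<I(\epsilon_0)$ there is a scheme with gain $\Delta$.

(ii) If $q_0>q^*(\alpha_0,\epsilon_0)$, there is a scheme with gain $\Delta>(1-q_0)/\alpha_0$ whose bets are averages of at most $e^{Bq_0/\alpha_0}$ exponentials of affine functions.

*Proof.* We first build a rule for each nominal level $\bar\rho\in[\epsilon_0,1]$.

(i) We have $I(\bar\rho)>\Delta$. The Donsker–Varadhan formula and Jensen's inequality give a bounded Lipschitz $\phi$ such that
$$F(s,g)=e^{\phi(s,g)}\big/\mathbb E_{g'\sim\mathcal N(0,1)}e^{\phi(s,g')}$$
satisfies $\mathbb E\log F(s,g)>\Delta$ at level $\bar\rho$. Take $B=1$ and $\ell(x)=F(s,a^\top Px/\|Px\|)$, with $\ell(x)=1$ if $Px=0$.

The second argument equals $\pm\gamma g+\sqrt{1-\gamma^2}\,g'$, where $g'$ is independent of $(s,g)$. It differs from $g'$ by at most $\gamma(|g|+|g'|)$, which gives (S1). The function $\log F$ is bounded, so (S2) holds at $\rho=\bar\rho$. For (S3), use $\|Px/\|Px\|-u\|\le2\|x-x^*\|/\epsilon_0$. If $Px=0$, use $\|x-x^*\|\ge\epsilon_0$ instead.

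(ii) By Lemma 1, at level $\bar\rho$ there are a finite-valued $\theta$ and $R>I(g;\theta\mid s)$ with
$$\alpha_0R<q_0,\qquad\alpha_0\big(\mathbb E[\theta g-\theta^2/2]-R\big)>1-q_0.$$
Let $A$ be the matrix of a block and $\bar c=\sqrt{1-\bar\rho^2}$. Draw the codebook of Lemma 4, and let $\ell$ be the average over its words of
$$\ell_{\boldsymbol\theta}(x)=\exp\Big(\frac{\boldsymbol\theta^\top APx}{\bar\rho}-\frac{\|\boldsymbol\theta\|^2\,\|x-\bar cv\|^2}{2\bar\rho^2}\Big).\tag{B.3}$$
On the sphere, the exponent is affine in $x$. When $\rho=\bar\rho$, its value at $x^*$ is $\boldsymbol\theta^\top\boldsymbol g-\|\boldsymbol\theta\|^2/2$. Since $\log\ell\ge\max_{\boldsymbol\theta}\log\ell_{\boldsymbol\theta}-BR$, Lemma 4 gives $\mathbb E\log\ell(x^*)>B(1-q_0)/\alpha_0$ for a large fixed $B$.

Write $APx=(u^\top x)\boldsymbol g+Ax_\perp$, where $x_\perp$ is orthogonal to $u$ and $v$. The vector $Ax_\perp$ is independent of $(\boldsymbol g,\boldsymbol s)$ and the codebook, and $\|x_\perp\|\le\|x-\bar cv\|$. Integrating it out gives
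$$\mathbb E\ell(x)\le\mathbb Ee^{C'\gamma(x)\|\boldsymbol g\|}\le1+C\gamma(x),$$
where the last step uses convexity in $\gamma\in[0,1]$. The second-moment bound and (S3) follow from (B.3), because the codewords are bounded.

In both cases, for a fixed rule, $\mathbb E\log\ell(x^*)$ is continuous in the true $\rho$. To see this, write it as an integral against the Gaussian density of $(\boldsymbol p,\boldsymbol t)$ and use dominated convergence. Each rule therefore works, with a strict margin, on a neighborhood of its $\bar\rho$. Take a finite subcover. Multiplying bets over independent sub-blocks gives a common block length and preserves (S1)–(S3). ∎

### B.2 The Search Tree

Fix a scheme and $\eta>0$. Choose $\delta\in(0,1)$ with $3C\delta<B\eta/2$, and put $K=\lceil4\delta^{-2}\log(1/\epsilon_0)\rceil$.

Given a probability measure $\pi'$ on the sphere and $T$ blocks of data, build a tree of depth $T$. Its nodes are triples $(v,j,M)$, and its roots are $(\pm e_1,j,\pi')$ for all $j$. A node at depth $i-1$ draws $T$ independent points from some law $\hat M\ge M/2$. It has the following children.

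- One *betting child* $(v,j,\ell M/\int\ell\,dM)$, where $\ell$ comes from rule $j$ and block $i$.
- If its path has fewer than $K$ turns, all *turning children* $(v',j',M)$. Here $j'$ is arbitrary, $x$ is one of the drawn points, and $v'$ lies in an angular grid of mesh $\epsilon_0\delta/2$ on the unit circle of $\mathrm{span}(v,x)$.

The tree has $T^{O(1)}$ nodes. The density $dM/d\pi'$ always means the normalized product of the bets.

**Lemma 6.** With probability $1-o(1)$ as $T\to\infty$, uniformly in $\pi'$ and $x^*$, at least one of the following holds.

(i) Some node has $\mathrm{err}(v,x^*)\le\epsilon_0$.

(ii) Some leaf satisfies $\frac{dM}{d\pi'}(x^*)\ge e^{TB(\Delta-\eta)}$ and $M(\mathcal B)\ge e^{TB(\Delta-\eta)}\pi'(\mathcal B)$.

*Proof.* For the analysis, follow one path chosen with knowledge of $x^*$. Keep $v^\top x^*\ge0$ and $\rho\in\mathcal U_j$, and stop if $\rho\le\epsilon_0$.

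If $M\{\gamma>\delta\}\le\delta$, take the betting child. Otherwise, one of the drawn points has $\gamma>\delta$, except with probability at most $(1-\delta/2)^T$. By (B.2), some turning child then has squared error at most
$$\rho^2(1-\delta^2)+\epsilon_0^2\delta^2/4\le\rho^2(1-\delta^2/2).$$
Take that child, or stop if no such point was drawn. After $K$ turns the error would be at most $\epsilon_0$, so the turn limit never blocks the path. A stop caused by failed sampling has probability $o(1)$.

Let $\ell_i$ be the bet at step $i$, with $\ell_i=1$ at turns and after stopping. Put $Z_i=\int\ell_i\,dM_{i-1}$. The decision to bet is made before block $i$ is used, so (S1) gives $\mathbb E[Z_i\mid\text{past}]\le1+2C\delta$. By Markov's inequality, $\prod_iZ_i\le e^{3C\delta T}$ with high probability.

By (S2) and Chebyshev's inequality for martingales, with high probability either the path stops or
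$$\sum_i\log\ell_i(x^*)\ge TB\Delta-O(1)-T^{2/3}.$$
In the latter case, $\frac{dM}{d\pi'}(x^*)\ge e^{TB(\Delta-\eta/2)-o(T)}$.

If $\pi'(\mathcal B)>0$, Jensen's inequality gives $M(\mathcal B)\ge\pi'(\mathcal B)\frac{dM}{d\pi'}(x^*)e^{-X}$, where
$$X=\sum_i\int|\log\ell_i(x)-\log\ell_i(x^*)|\,\pi'(dx\mid\mathcal B).$$
By (S3), $\mathbb EX=o(T)$. Another use of Markov's inequality gives (ii). ∎

**Lemma 7.** Suppose $\alpha_1I(\epsilon_0)>h>0$. Given $\pi'$ explicitly and $\lfloor\alpha_1H\rfloor$ measurements, one can attain error at most $\epsilon_0+o(1)$ with high probability whenever $\pi'(\mathcal B)\ge e^{-(h+o(1))H}$.

*Proof.* Hold out $\lceil\sqrt H\rceil$ measurements. Build the tree on the rest, using Lemma 5(i) with $\alpha_1(\Delta-\eta)>h$. Alternative (ii) of Lemma 6 would give $M(\mathcal B)>1$. So (i) holds, and Lemma 3 selects a good node. ∎

### B.3 Implementation by Sampling Calls

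Take $\pi'=\pi$, the scheme of Lemma 5(ii), and $T=\lfloor\alpha_0H/B\rfloor$. Choose $\eta$ so that
$$\alpha_0(\Delta-\eta)>1-q_0.\tag{B.4}$$
Every measure in the tree has the form
$$M\propto\sum_be^{c_b+\Psi(b)}\pi_b,\qquad\Psi(b)=\log\int e^{b^\top x}\pi(dx),$$
with at most $e^{q_0H}$ terms and known $b,c_b$. With high probability all $\|a_i\|\le2\sqrt n$, and then $\|b\|=O(n^2)$.

We have $\Psi(b)=\int_0^1\mathbb E_{\pi_{\lambda b}}[b^\top x]\,d\lambda$. By Hoeffding's inequality, $n^{O(1)}$ sampling calls estimate this to within $1/n$, with failure probability at most $e^{-n}$. There are $e^{o(n)}$ estimates, so with high probability all are accurate.

The decoder can then evaluate each density $dM/d\pi$ up to a factor $e^{O(1/n)}$. It can also sample from a law within such a factor of $M$. Building the tree takes $e^{(q_0+o(1))H}$ calls.

### B.4 Proof of Theorem 2

By Lemma 1, choose $\epsilon_0<\epsilon$, $\alpha_0<\alpha$ and $q_0<q$ with $q^*(\alpha_0,\epsilon_0)<q_0<\alpha'I(\epsilon_0)$. Build the tree of Section B.3. Draw $\lceil He^{q_0H}\rceil$ points from every leaf, and let $\pi'$ be the empirical measure of all these points.

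Under alternative (ii), (B.1) and (B.4) give a leaf with $M(\mathcal B)\ge e^{-q_0H}$. With high probability, therefore, $\pi'(\mathcal B)\ge e^{-(q_0+o(1))H}$. Lemma 7 with $\lfloor\alpha'H\rfloor$ fresh measurements then produces a vector of error at most $\epsilon_0+o(1)$.

Under alternative (i), some node already has error at most $\epsilon_0$. Apply Lemma 3 to the node vectors together with the output of Lemma 7. ∎

### B.5 Proof of Theorem 1(a)

We cannot afford fresh measurements for Lemma 7 here. We use the tree to sample from the posterior instead.

By Lemma 2, assume the link is regular. Choose $\epsilon_0<\epsilon_1<\epsilon_2<\epsilon$, $\alpha_0<\alpha$ and $q_0<q$ such that $\alpha_0I(\epsilon_0)>1$ and $q^*(\alpha_0,\epsilon_0)<q_0$. Build the tree of Section B.3 from the first $m_0=\lfloor\alpha_0H\rfloor$ measurements. Write
$$\Lambda(x)=\prod_{i\le m_0}\mathbb P(y_i\mid a_i^\top x),\qquad Z=\int\Lambda\,d\pi,\qquad\nu=\Lambda\pi/Z.$$
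Regularity gives $|\log Z|=O(H)$.

**Step 1. The decoder.** Let $\bar M$ be the average of the leaf measures, and let $\tilde\mu$ be the computed approximation to $d\bar M/d\pi$. For each integer $\lambda$ with $|\lambda|\le C_1H$, where $C_1$ is a large constant, do the following.

1. Draw $\lceil H^3e^{q_0H}\rceil$ points from the approximation to $\bar M$.
2. Accept each point $x$ with probability $e^{-\lambda}\Lambda(x)/\tilde\mu(x)$ if this is at most one. Otherwise reject it.
3. Let $V_\lambda$ be the span of the first $\lceil\log H\rceil$ accepted points, or of all of them if there are fewer.

The candidates are the node vectors and an $\frac{\epsilon-\epsilon_2}2$-net of the unit sphere of each $V_\lambda$. There are $H^{O(1)}$ of them, and we select one by Lemma 3. The total number of calls is $e^{(q_0+o(1))H}\le e^{qH}$.

It suffices to show that, with high probability, alternative (i) of Lemma 6 holds or some $V_\lambda$ is within $\epsilon_2$ of $x^*$.

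**Step 2. The signal lies in the acceptance region.** Since the log-likelihood is Lipschitz, Jensen's inequality gives
$$\frac Z{\Lambda(x^*)}\ge\pi(\mathcal B)\exp\Big(-C\sum_{i\le m_0}\int|a_i^\top(x-x^*)|\,\pi(dx\mid\mathcal B)\Big).$$
The sum has expectation $o(H)$. By (B.1), $\Lambda(x^*)/Z\le e^{(1+o(1))H}$ with high probability.

Take $\lambda=\lceil\log Z+q_0H\rceil$ and $\mathcal E=\{x:\Lambda(x)\le e^\lambda\tilde\mu(x)\}$. By Lemma 6 and (B.4), with high probability either (i) holds or $x^*\in\mathcal E$.

**Step 3. Accepted points are posterior replicas.** Lemma 7 and (B.1) give an estimator $\tilde x$, based on $\pi$ and the same $m_0$ measurements, whose error is at most $\epsilon_1$ with high probability. We use it only in the analysis.

Condition on these measurements, the tree and $\tilde x$. Then $\mathcal E$ is fixed, and $x^*$ has law $\nu$. The set $\mathcal S=\{x:\mathrm{err}(\tilde x,x)\le\epsilon_1\}$ satisfies $\mathbb E\nu(\mathcal S^c)=o(1)$.

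For our choice of $\lambda$, the acceptance probability is at least a constant times $e^{-q_0H}\nu(\mathcal E)$. The event that $x^*\in\mathcal E$ and $\nu(\mathcal E)<1/H$ has probability at most $1/H$. Hence, apart from an event of probability $o(1)$, enough points are accepted whenever $x^*\in\mathcal E$.

Fix an integer $N_0$, and condition also on $x^*\in\mathcal E$. Then $x^*$ and the first $N_0$ accepted points are i.i.d. from $\nu(\cdot\mid\mathcal E)$, up to total variation $O(N_0/n)$. The probability that $x^*\in\mathcal E$ and one of these points leaves $\mathcal S$ is at most $(N_0+1)\mathbb E\nu(\mathcal S^c)+o(1)=o(1)$.

**Step 4. The replicas nearly span the signal.** After sign changes, all points of $\mathcal S$ lie in the ball of radius $\epsilon_1$ around $\sqrt{1-\epsilon_1^2}\,\tilde x$. Suppose $l\ge2$ of our $N_0+1$ points are each farther than $\epsilon_2$ from the span of the others. Each is then farther than $(1-1/l)\epsilon_2$ from the centroid of those $l$ points. Their root-mean-square distance from that centroid is at most $\epsilon_1$, so $l\le\epsilon_2/(\epsilon_2-\epsilon_1)$.

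By exchangeability,
$$\mathbb P\big(x^*\in\mathcal E,\ \mathrm{dist}(x^*,V_\lambda)>\epsilon_2\big)\le\frac{\epsilon_2}{(\epsilon_2-\epsilon_1)(N_0+1)}+o(1).$$
All estimates are uniform in $G$, and $N_0$ is arbitrary. ∎

## C Proofs of the Lower Bounds

### C.1 The Hard Model

Fix $\rho\in(\epsilon,1]$, to be chosen later. Tile $\mathbb R^k$ by cubes of side $k\log(Lr)/L$, and keep the $N$ cubes contained in $\mathbb B_2^k(r)$. They cover a fraction at least $1-k^{5/2}\log(Lr)/(Lr)$ of the ball. Comparing volumes and using Assumption 2 gives $\log N=(1+o(1))H$.

Fix a unit vector $e$, and put $d=n-1$. Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere of $e^\perp$. On cube $j$, set
$$G(z)=\cos\chi(z)\,e+\sin\chi(z)\,u_j,\qquad\chi(z)=\min\{\arcsin\rho,\ L\,\mathrm{dist}(z,\text{boundary of cube }j)\}.$$
Set $G=e$ elsewhere. Splitting a segment at the cube boundaries shows that $G$ is $L$-Lipschitz.

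On a fraction at least $1-4/\log(Lr)$ of cube $j$, the map equals $ce+\rho u_j$. Up to total variation $o(1)$, we may therefore take
$$x^*=ce+\rho u,\qquad u=u_{j^*},$$
with $j^*$ uniform. Let $A$ be the sensing matrix, $\boldsymbol p=Ae$ and $\boldsymbol g=Au$. The triples $(p_i,g_i,y_i)$ are i.i.d. copies of the scalar model. It suffices to bound the success probability averaged over $G$.

If $\mathrm{err}(\hat x,x^*)\le\epsilon$, then $\hat x\notin\mathbb Re$. By (B.2), its normalized projection $v$ onto $e^\perp$ satisfies
$$(v^\top u)^2\ge1-\epsilon^2/\rho^2.\tag{C.1}$$

### C.2 Proof of Theorem 1(c)

Choose $\rho>\epsilon$ and $\eta>0$ with $\alpha(I(\rho)+\eta)<1$. Since $\log N=o(n)$, with high probability all inner products between distinct $u_j$ are $o(1)$. On this event, any given $v$ satisfies (C.1) for only $O(1)$ of the $u_j$.

Compare with the experiment in which each $y_i$ is drawn from its conditional law given $p_i$ alone. There, $j^*$ is independent of $(G,A,\boldsymbol y)$, so success on the above event has probability $O(1/N)$.

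The log-likelihood ratio between the experiments is a sum of $m$ integrable i.i.d. terms with mean $I(\rho)$. With high probability it is at most $m(I(\rho)+\eta)$. The true success probability is thus at most $o(1)+O(e^{m(I(\rho)+\eta)}/N)=o(1)$. ∎

### C.3 Proof of Theorem 1(b)

By Lemma 1 and the monotonicity of $\Gamma_\rho$, choose $\rho>\epsilon$, $\beta\in(0,1)$ and $\eta\in(0,1)$ with
$$q<\beta-\alpha\Gamma_\rho(\beta)-9\alpha\eta.\tag{C.2}$$

**Step 1. A dual certificate.** Take $\Theta$ from (A.1), and let $E_\theta(g)=e^{\beta(\theta g-\theta^2/2)}$. For each $s$, choose measurably a probability vector $\omega(s)$ on $\Theta$ that maximizes $\mathbb E[\log\sum_\theta\omega_\theta E_\theta(g)\mid s]$. Put
$$\jmath(g,s)=\log\sum_\theta\omega_\theta(s)E_\theta(g).$$
Differentiating toward each vertex of the simplex gives
$$\mathbb E\big[E_\theta(g)e^{-\jmath(g,s)}\mid s\big]\le1\qquad(\theta\in\Theta).\tag{C.3}$$
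Now draw $\theta$ given $(g,s)$ with probabilities $\omega_\theta E_\theta e^{-\jmath}$. Then
$$\mathbb E\jmath=\beta\,\mathbb E[\theta g-\theta^2/2]-\mathbb E\log\frac{\mathbb P(\theta\mid g,s)}{\omega_\theta(s)}\le\Gamma_\rho(\beta),$$
because the last expectation is at least $I(g;\theta\mid s)$.

**Step 2. A typical event.** Let $A'$ be the restriction of $A$ to $e^\perp$, and let $\Sigma=A'A'^\top/d$. Let $\mathcal T$ be the event on which all of the following hold.

- Every open cap of measure $\varsigma\ge Cn\log N/N$ contains at least $N\varsigma/3$ of the points $u_j$ with $j\ne j^*$.
- $\|\Sigma-I_m\|\le(m/d)^{1/4}$ and $\|\boldsymbol g\|^2\le2m$.
- $\sum_i(|g_i|-U)_+^2\le\eta^2m$ and $\sum_i\jmath(g_i,s_i)\le m(\Gamma_\rho(\beta)+\eta)$.

For the first item, we use the relative deviation inequality [23]. For $N'$ i.i.d. points and a class of sets with growth function $\Pi$, it states that
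$$\mathbb P\Big(\sup_S\frac{P(S)-P_{N'}(S)}{\sqrt{P(S)}}>z\Big)\le4\Pi(2N')e^{-N'z^2/4}.$$
For caps, $\log\Pi(2N')=O(n\log N')$. The other items follow from the Gaussian singular value bound and the law of large numbers. Hence $\mathbb P(\mathcal T)\to1$.

**Step 3. A reference run.** Obtain $G'$ from $G$ by replacing $u_{j^*}$ with an independent copy. Run the decoder on the true data, but answer its calls from $G'$. This reference run is independent of $j^*$, and it depends on $u$ only through the data.

For $b\notin\mathbb Re$, define
$$\mathrm{rk}(b)=1+\#\{j\ne j^*:b^\top u_j>b^\top u\}.$$
We compare the answers of $G$ and $G'$ to each call of the reference run.

*Sampling and denoising.* Let $\xi$ and $\xi'$ be the masses of cube $j^*$ under the latent densities proportional to $e^{b^\top G(z)}$ and $e^{b^\top G'(z)}$. Off that cube, the two densities are proportional. The sampling answers therefore differ in total variation by at most $\xi+\xi'$, and the denoising answers by at most $2(\xi+\xi')/\tau$. The mass of cube $j$ is an increasing function of $b^\top u_j$, so $\xi\le1/\mathrm{rk}(b)$. If $b\in\mathbb Re$, then $\xi=\xi'$.

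*Evaluation.* The answers differ only if the queried point is interior to cube $j^*$.

*Projection.* The answers agree if $b\in\mathbb Re$. Otherwise, they differ only if one of them is interior to cube $j^*$. For the answer of $G$, this forces $\mathrm{rk}(b)=1$.

By the independence of $j^*$, the mass $\xi'$ has expectation at most $1/N$. Likewise, a reference query or answer is interior to cube $j^*$ with probability at most $1/N$. We can thus couple the two runs so that they differ with probability at most
$$\mathbb P(\mathcal T^c)+e^{o(H)}\sum_{\text{calls}}\Big(\frac1N+\mathbb E\frac{\mathbf 1_{\mathcal T}}{\mathrm{rk}(b)}\Big),\tag{C.4}$$
where the rank term is present only for calls with $b\notin\mathbb Re$.

Let $v$ be the normalized projection of $b$ onto $e^\perp$, and put $h=\sqrt d\,v^\top u$. If $h^2\le2H$, the cap $\{u':v^\top u'>v^\top u\}$ has measure at least $e^{-h^2/2-o(H)}$. This follows by integrating the scaled coordinate density, proportional to $(1-z^2/d)^{(d-3)/2}$, over $[|h|,|h|+1]$. On $\mathcal T$, for all $h$, we obtain
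$$\frac1{\mathrm{rk}(b)}\le e^{o(H)}\min\{1,e^{h^2/2-H}\}\le e^{\beta(h^2/2-H)+o(H)}.\tag{C.5}$$

**Step 4. Bounding one direction.** We claim that every unit direction $v\in e^\perp$ determined by the reference run satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal T}\,e^{\beta h^2/2}\big]\le e^{m(\Gamma_\rho(\beta)+9\eta)+o(H)}.\tag{C.6}$$

Write $A'=\sqrt d\,\Sigma^{1/2}O$, where $O$ has orthonormal rows. Split $v$ and $u$ between the row space and the kernel of $O$, and call the kernel parts $v_0$ and $u_0$. By Cauchy–Schwarz,
$$h^2\le(w^\top\Sigma^{-1/2}\boldsymbol g)^2+\zeta^2,\qquad w=\frac{Ov}{\|Ov\|},\qquad\zeta=\frac{\sqrt d\,v_0^\top u_0}{\|v_0\|}.$$
If a denominator vanishes, take any unit $w$ or take $\zeta=0$, respectively. On $\mathcal T$, the first term is at most $(w^\top\boldsymbol g)^2+o(m)$.

Given $A,\boldsymbol g,\boldsymbol y,G',j^*$ and the reference run, $u_0$ is rotationally invariant in the kernel and has norm at most one. So $\mathbb P(|\zeta|>z)\le2e^{-(1-m/d)z^2/2}$ conditionally. Since $\beta<1$, the factor $e^{\beta\zeta^2/2}$ has conditional expectation $O(1)$.

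Given $A$, the density of $\sqrt d\,Ou=\Sigma^{-1/2}\boldsymbol g$ at $z\in\mathbb R^m$ is a normalizing constant times $(1-\|z\|^2/d)_+^{(d-m-2)/2}$. That constant is at most $(2\pi)^{-m/2}$. On $\mathcal T$, the conditional density of $\boldsymbol g$ is therefore at most $e^{o(m)}$ times the standard Gaussian density.

At a cost of $e^{o(m)}$, we may thus pass to a law $\mathbb P_0$ under which $\boldsymbol g$ is standard Gaussian and independent of $A$, still with $y_i=f_i(cp_i+\rho g_i)$. Under $\mathbb P_0$, condition on $A$, $\boldsymbol y$ and the reference run. Then $w$ is fixed, and the $g_i$ are independent with the laws of $g$ given $s=s_i$.

On $\mathcal T$, some integer $l$ with $|l|\le\sqrt{2m}$ is within one of $w^\top\boldsymbol g$. For this $l$,
$$(w^\top\boldsymbol g)^2\le\|\boldsymbol g\|^2-\|\boldsymbol g-lw\|^2+1,\qquad\|\boldsymbol g-lw\|\le3\sqrt m.$$
By (A.1), rounding $lw$ coordinatewise increases $\|\boldsymbol g-lw\|^2$ by at most $16\eta m$. Using the bound on $\sum_i\jmath(g_i,s_i)$, we get
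$$\mathbf 1_{\mathcal T}\,e^{\beta(w^\top\boldsymbol g)^2/2}\le e^{1+m(\Gamma_\rho(\beta)+9\eta)}\sum_{|l|\le\sqrt{2m}}\ \prod_{i=1}^mE_{[lw_i]}(g_i)\,e^{-\jmath(g_i,s_i)}.$$
By (C.3), each product has conditional expectation at most one. This proves (C.6).

**Step 5. Conclusion.** Insert (C.5) and (C.6) into (C.4). There are at most $e^{qH}$ calls, so (C.2) shows that the runs agree with probability $1-o(1)$.

If the reference run succeeds, then (C.1) gives $h^2\ge d(1-\epsilon^2/\rho^2)\ge2H$ for its output direction. By (C.6), (C.2) and Markov's inequality, this has probability $o(1)$. ∎

## D Calculations for Specific Models

**Proof of Corollary 1.** Each conditional law of $g$ given $s$ is sub-Gaussian about its mean with variance parameter one. The Donsker–Varadhan inequality gives
$$\mathbb E\big(\mathbb E[g\mid s,\theta]-\mathbb E[g\mid s]\big)^2\le2I(g;\theta\mid s).$$
Hence $1-D_\rho(R)\le J(\rho)+2R$, and $R=0$ is optimal in (2.1). ∎

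**Proof of Corollary 2.** Let $w=cp/\rho$, and let $h_2$ be the binary entropy. Direct calculation gives
$$J(\rho)=\mathbb E\frac{\varphi(w)^2}{\Phi(w)\Phi(-w)},\qquad I(\rho)=\mathbb E\,h_2(\Phi(w)).$$
Two integrations by parts give $\int h_2(\Phi)=-\int h_2''(\Phi)\varphi^2=\sqrt{2\pi}\,\kappa$. The density of $w$ is $(\rho/c)\varphi(\rho w/c)$, so both $I(\rho)$ and $J(\rho)$ are asymptotic to $\kappa\rho$ as $\rho\to0$. Since $J$ is positive and continuous, $\inf_{[\epsilon,1]}J\sim\kappa\epsilon$. Apply Corollary 1. ∎

**Proof of Corollary 3.** Given $p$, the output is a function of $g$ with an atomless law. So $I(\epsilon)=\infty$.

At $\rho=1$, the law of $g$ given $s$ is uniform on $\{\pm y\}$. Put $\mu=\mathbb E[g\mid s,\theta]$. Then $\mu^2\le y^2$, and Pinsker's inequality gives
$$\mu^2\le2y^2\,\mathrm{KL}(\mathbb P_{g\mid s,\theta}\,\|\,\mathbb P_{g\mid s}).$$
Since $1-\mathbb E(g-\theta)^2\le\mathbb E\mu^2$, it follows that
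$$\Gamma_1(\beta)\le\tfrac\beta2\,\mathbb E\big[g^2\mathbf 1\{\beta g^2>1\}\big].$$
Fix a small $\eta>0$, and take $\beta=1/((2+\eta)\log\alpha)$ in (A.2). This gives $q^*\ge(1-o(1))\beta$. Since $q^*$ is nonincreasing in $\alpha$, it is positive for every $\alpha$.

For the upper bound, we have $\mathbb E[gpy^2]=2c\rho$ and $\mathbb E[p^2y^4]\le15$. Thus $J(\rho)\ge4c^2\rho^2/15$, and $q_\rho=0$ on $[\epsilon,1-\eta]$ for large $\alpha$.

For $\rho\ge1-\eta$, put $S^2=(2-\eta)\log\alpha$ and $P_S=\mathbb P(|t|>S)$. Generate a sign $W$ from $t$ with conditional mean $\sigma\,\mathrm{sign}(t)$, and let $\theta=\rho\sigma SW\mathbf 1\{y>S\}$. Then
$$\mathbb E[\theta g-\theta^2/2]\ge\rho^2\sigma^2S^2P_S/2.$$
Choose $\sigma$ so that the right side equals $1/\alpha$. Since $\alpha P_S\to\infty$, we have $\sigma\to0$, and
$$I(g;\theta\mid s)\le P_S\big(\log2-h_2(\tfrac{1+\sigma}2)\big)=(1+o(1))P_S\sigma^2/2.$$
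Hence $q_\rho\le(1+o(1))/(\rho^2S^2)$. Letting $\eta\to0$ matches the two bounds. ∎

**Proof of Corollary 4.** As above, $I(\epsilon)=\infty$. At $\rho=1$, the law of $g$ given $s$ is the discrete Gaussian on $y+\lambda\mathbb Z$. As $\lambda\to0$, it converges to $\mathcal N(0,1)$ in quadratic Wasserstein distance, uniformly in $y$.

So we can generate from $(g,s)$ a standard Gaussian $g'$ that is independent of $s$ and satisfies $\mathbb E(g-g')^2=o(1)$. If $I(g;\theta\mid s)\le R$, data processing gives $I(g';\theta)\le R$, and therefore $\mathbb E(g'-\theta)^2\ge e^{-2R}$. Thus $D_1(R)\ge1-2R-o(1)$ uniformly in $R$. Substituting in (2.1) gives $q_1(\alpha)\ge1-o(1)$. ∎
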